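# Relative-Error Sketches of Near-Optimal Worst-Case Size for Multi-Join Queries over Data Streams

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

How large must a summary of several data streams be if it is to determine the size $Q$ of their join up to relative error $\epsilon$? Suppose that the query has $n$ equi-joins, and that we know a number $K$ such that the product of the self-join sizes is at most $KQ^2$. Dobra, Garofalakis, Gehrke and Rastogi gave a sketch for acyclic queries whose size grows as $n4^nK/\epsilon^2$. Later work obtained $n^2K/\epsilon^2$ for acyclic queries and an exponential bound for cyclic ones.

We give a linear sketch for every join graph, cyclic or not, of size
$$n(n+K)\,\epsilon^{-2}\log(1/\delta)\cdot\mathrm{polylog}(nK/\epsilon)$$
words, where $\delta$ is the failure probability. Thus the cost of $K$ per join is only polylogarithmic. We also prove a lower bound of $\Omega(n(n+K)\epsilon^{-2}\log(1/\delta))$ bits for small $\epsilon,\delta$, sufficiently large domains, and every join graph with a matching of size $\Omega(n)$, such as a chain. The worst-case sketch size is therefore determined in all four parameters, up to logarithmic factors. Updates take polynomial time. The final estimate is computed by exhaustive search, whose time and workspace are not covered by our bound.

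## 1. INTRODUCTION

A stream processor that cannot store its input has to answer queries from a synopsis. Linear sketches suit this task because they tolerate deletions and arbitrary arrival orders, and because sketches built at different sites can be added. For a single join their size is well understood. For a query with many joins there are two sources of difficulty. One is the number $n$ of joins. The other is that the answer $Q$ may be small compared with the self-join sizes $\mathrm{SJ}_v$ of the relations. We measure this by a bound
$$K\ \ge\ \prod_v \mathrm{SJ}_v\big/Q^2 .$$
In the earlier bounds, the space per relation is $K$ times a factor that is at least linear in $n$. We show that, up to logarithms, the two costs can be added rather than multiplied.

**Prior Work.** Alon et al. [2, 1] introduced sketches for self-joins and binary joins. Dobra et al. [6, Theorem 3.1] extended them to acyclic multi-joins. They assume $Q\ge L$ and $\mathrm{SJ}_v\le U_v$, so that one may take $K=\prod_vU_v/L^2$. Heddes et al. [11] made the updates fast. The closest work to ours is their more recent paper [12], which treats cyclic queries and, separately, removes the exponential factor for acyclic ones. Its guarantees are additive, and Table 1 converts them to relative error. For two-party problems, lower bounds of the forms $K/\epsilon^2$ and $\epsilon^{-2}\log(1/\delta)$ appear in [17] and [15].

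| Method | Join graphs | Size, divided by $\epsilon^{-2}\log(1/\delta)$ |
|---|---|---|
| Dobra et al. [6] | acyclic | $n4^nK$ |
| Heddes et al. [11] | acyclic | $r3^nK$ |
| Heddes et al. [12] | all | $r3^nK$ |
| Heddes et al. [12] | acyclic | $rnK$ |
| Theorem 4.1 | all | $n(n+K)\,\mathrm{polylog}(nK/\epsilon)$ |
| Theorem 5.1 (lower bound, in bits) | with a matching of size $\nu$ | $\nu(\nu+K)$ |

*Table 1: Space for relative error $\epsilon$, with $r$ relations and $n$ joins.*

Several of our tools are borrowed. Extracting a dominant part and sketching the remainder is the idea of skimmed sketches [8], where the dominant part consists of frequent values. Splitting each edge into a rank-one projector and its complement resembles the loop series of [5]. We also use Finner's inequality [7], the operator view of tensor networks [3], the product test [10, 18], fitting to a finite family of tests in the manner of Yatracos [20], and multilevel Monte Carlo [9]. Woodruff, Xie and Zhou [19] recently applied the last of these to streams.

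**Our Contributions.**

- **A STRUCTURE THEOREM FOR LARGE JOINS.** We show that the frequency tensors are close to rank-one tensors that agree along the joins. The total squared distance is polylogarithmic in $n$ and $K$. As a consequence, about $(n+K)/\epsilon^2$ hash buckets per join preserve the answer (Section 3).

- **A SKETCH THAT SEPARATES $n$ FROM $K$.** After recovering the rank-one part and its first-order corrections, we estimate the remainder with each relation paying only in proportion to its own number of joins. This gives the upper bound for all join graphs (Section 4).

- **A MATCHING LOWER BOUND.** Both terms are necessary whenever the join graph has a linear-size matching, even without deletions (Section 5).

These results concern the memory held while the stream passes. Our decoder takes exponential time and our logarithmic factor is large, so we do not propose the method as a practical replacement for [6, 11].

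## 2. JOIN NETWORKS AND LINEAR SKETCHES

### 2.1 The Query and Stream Model

We consider COUNT queries over a conjunction of equi-joins. As in [6], an attribute that occurs in several predicates is replicated. Predicates within one relation are applied as filters, and all predicates between the same two relations are merged into one predicate on a composite attribute. A relation that takes part in no join is counted exactly. The join graph $G=(V,E)$ is then simple, with $n$ edges, $r\le 2n$ vertices, and degrees $d_v\ge1$.

A *network* $T$ assigns to each vertex $v$ a real tensor $T_v$ with one index, or *leg*, for each edge at $v$. Put
$$Q(T)=\sum_x\prod_vT_v(x),\qquad N(T)=\prod_v\|T_v\|.$$
Here $x$ assigns a value to every edge, $T_v(x)$ reads the values at $v$, and $\|\cdot\|$ is the Euclidean norm. If $T_v$ is the frequency tensor of relation $R_v$, then $Q(T)$ is the join size and $\|T_v\|^2=\mathrm{SJ}_v$. Our promise is
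$$0<N(T)^2\le K\,Q(T)^2. \tag{1}$$

The stream consists of integer updates to entries of $T$ and is independent of our random choices. Entries may have either sign. SUM queries are therefore included, by storing sums in place of counts in one tensor.

Throughout, we put
$$\zeta=c_0\epsilon/\sqrt K,\qquad \ell=\ln(n/\zeta),\qquad B=c_1\ell^2,\qquad k=\lceil20B\rceil,\qquad \xi=1/(3n^2).$$
The absolute constant $c_1\ge1$ is large, and $c$ denotes a sufficiently large constant chosen after $c_1$. The constant $c_0\le \mathrm e^{-10}$ is chosen last, and the constants in our error bounds do not depend on it. A *word* has $O(\ell)$ bits plus enough bits for a join value and for the total absolute weight of the stream. A *net* is a $\xi$-net of a unit sphere. In dimension $m$ it has $\mathrm e^{O(m\ell)}$ points.

### 2.2 Count Sketches

A *count sketch* [4] of width $m$ is a matrix $C$ whose column $a$ has the single nonzero entry $s(a)=\pm1$, in row $h(a)$. We take $m$ to be a power of two, $h$ pairwise independent, and $s$ 24-wise independent and independent of $h$. Write $\Theta=C^{\mathsf T}C-I$. This matrix has zero diagonal and mean zero.

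**LEMMA 2.1.**

*(a) For off-diagonal entries, $\mathbf E\,\Theta_{ab}\Theta_{a'b'}$ is $1/m$ if $\{a,b\}=\{a',b'\}$, and zero otherwise. Hence $\mathbf E\langle\Theta,A\rangle^2\le2\|A\|^2/m$ for every matrix $A$.*

*(b) For unit vectors $x,y$ and $2\le j\le12$, we have $\mathbf E|x^{\mathsf T}\Theta y|^j=O(1/m)$.*

*(c) Let $q\ge1$, and let independent random matrices $F_e$ satisfy $\big\|\|F_ez\|^2\big\|_{L_q}\le \kappa_e\|z\|^2$ for all vectors $z$. Then $\big\|\|(\bigotimes_eF_e)Z\|^2\big\|_{L_q}\le\|Z\|^2\prod_e\kappa_e$ for all tensors $Z$.*

*Proof.* Part (a) follows by averaging over the signs.

For (b), fix $h$ and let $\kappa\le1$ be the sum of $x_a^2y_b^2$ over pairs $a\ne b$ with $h(a)=h(b)$. Then $Z=x^{\mathsf T}\Theta y$ has degree two in the signs, and its second moment is at most $2\kappa$. Bonami's inequality $\|Z\|_{L_{12}}\le11\|Z\|_{L_2}$ [16] bounds its twelfth moment by $O(\kappa^6)=O(\kappa)$. Now use $\mathbf E\kappa\le1/m$ and $|Z|^j\le Z^2+Z^{12}$.

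For (c), apply the matrices one at a time. The squared norm is a sum over the fibers along the current leg, so Minkowski's inequality applies. ∎

A *$(\gamma,t)$-sketch* of $x$ consists of $O(t)$ count sketches of $x$, each of width $O(\gamma^{-2})$. For any fixed $y$, the median of the estimates $\langle Cx,Cy\rangle$ is within $\gamma\|x\|\|y\|$ of $\langle x,y\rangle$, except with probability $\mathrm e^{-t}$. The case $y=x$ estimates the norm. By linearity, we may replace $x$ by $x-z$ for any known $z$.

We draw the seeds by a walk on a constant-degree expander. This reduces a small constant error probability to $\mathrm e^{-t}$ by majority, using one seed and $O(t)$ further bits [13].

### 2.3 A Product Inequality

We often distinguish one value on each edge, call it *idle*, and denote it by 0. An assignment *touches* $v$ if some edge at $v$ is not idle. For a tensor $g$, let $g^\circ$ be $g$ with its all-idle entry set to zero.

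**LEMMA 2.2 (Finner [7]).** *Let each edge of a loopless graph carry a variable, with counting measure or a probability measure. If $g_v\ge0$ depends only on the variables at $v$, then $\int\prod_vg_v\le\prod_v\|g_v\|_{L_2}$ for the product measure. For counting measure, it follows that*
$$\sum_{x\text{ touches more than }j\text{ vertices}}\ \prod_vg_v(x)\ \le\ 2^{-j}\prod_v\big(\|g_v\|^2+3\|g_v^\circ\|^2\big)^{1/2}. \tag{2}$$

*Proof.* Integrate out one edge at a time, applying Cauchy–Schwarz to its two endpoints. For (2), apply the inequality to $g_v+g_v^\circ$. ∎

For $S\subseteq E$, let $Q_S(T)$ be the tensor obtained by summing over the edges outside $S$ and leaving both ends of each edge of $S$ free. It is a sum of tensor products of slices of the $T_v$. Applying the lemma to the norms of these slices gives $\|Q_S(T)\|\le N(T)$. In particular $|Q(T)|\le N(T)$, and this also holds for complex tensors.

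## 3. EXTRACTING THE DOMINANT PART OF A JOIN

### 3.1 Large Joins Are Nearly of Rank One

A *frame* is a choice of a unit vector $p_e$ for each edge. Put $P_v=\bigotimes_{e\ni v}p_e$. In *frame coordinates*, each edge has an orthonormal basis whose idle vector is $p_e$. This change of basis preserves $Q$, $N$ and $\|Q_S\|$. The *defect* of a network $X$ in the frame is $\sum_v\|X_v^\circ\|^2/\|X_v\|^2$.

**LEMMA 3.1.** *If $|Q(X)|\ge \mathrm e^{-\ell}N(X)>0$, then $X$ has defect $O(\ell^2)$ in some frame.*

*Proof.* Scale all tensors to unit norm.

*Step 1: the product test.* For a unit tensor $Z$, let $\omega(Z)$ be its largest squared inner product with a real unit rank-one tensor. Let $\mathsf S_e$ swap the two copies of leg $e$ in $Z\otimes Z$. These swaps commute. Let $\mu(A)$ be the squared norm of the component of $Z\otimes Z$ on which $\mathsf S_e=-1$ exactly for $e\in A$, and put $f(Z)=1-\mu(\emptyset)$. We claim that
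$$f(Z)\ge(1-\omega(Z)^2)/4. \tag{3}$$
We repeat the induction of Soleimanifar and Wright [18], since we need it over the reals. For one leg both sides vanish. Otherwise take a singular value decomposition $Z=\sum_i\sqrt{\lambda_i}\,a_i\otimes Z_i$ across the first leg, with $\lambda_1$ largest.

The part of $Z\otimes Z$ that is antisymmetric in the first leg has squared norm $(1-\sum\lambda_i^2)/2\ge(1-\lambda_1)/2\ge(1-\lambda_1^2)/4$. The part along $a_1\otimes a_1$ is $\lambda_1a_1\otimes a_1\otimes Z_1\otimes Z_1$. The two projections are orthogonal and commute with all swaps. Hence $f(Z)\ge(1-\lambda_1^2)/4+\lambda_1^2f(Z_1)$. Since $\omega(Z)\ge\lambda_1\omega(Z_1)$, (3) follows.

*Step 2: each tensor separately.* Order the vertices by independent uniform times $t_v\in[0,1]$. Regard $X_v$ as a matrix from the set $I_v$ of legs shared with earlier vertices to its other legs. Then $Q(X)$ is the composition of these matrices, each tensored with an identity. So $|Q(X)|$ is at most the product of their largest singular values [3].

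Let $\pi_v$ be the sum of the fourth powers of the singular values at $v$. Then $\mathrm e^{-4\ell}\le\prod_v\pi_v$, and so $\sum_v(1-\pi_v)\le4\ell$. With $\mu$ defined from $X_v$,
$$\pi_v=\Big\langle X_v\otimes X_v,\ \prod_{e\in I_v}\mathsf S_e\,(X_v\otimes X_v)\Big\rangle=\sum_A\mu(A)(-1)^{|A\cap I_v|}.$$
Since $G$ is simple, given $t_v$ the legs belong to $I_v$ independently with probability $t_v$. For $A\neq\emptyset$ the sign therefore has mean $\int_0^1(1-2t)^{|A|}dt\le1/3$. Hence $\mathbf E(1-\pi_v)\ge\frac23f(X_v)$, and (3) gives $\sum_v(1-\omega(X_v))\le24\ell$.

We can thus write $X_v=Y_v+Z_v$, where $Y_v$ is a multiple of a product $\bigotimes_ep_{v,e}$ of unit vectors, $Z_v\perp Y_v$, and $\sum_v\|Z_v\|^2\le24\ell$.

*Step 3: agreement along the edges.* On $|z|=2$, the polynomial $Q(Y+zZ)$ has modulus at most $\prod_v(1+3\|Z_v\|^2)^{1/2}\le \mathrm e^{36\ell}$. Put $j=\lceil55\ell\rceil$. By Cauchy's estimate, the coefficients of degree above $j$ have total modulus at most $2^{-j}\mathrm e^{36\ell}\le \mathrm e^{-\ell}/2$.

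The rest of $Q(X)$ is a sum of at most $(r+1)^j$ terms, each using $Z_v$ on a set $U$ of at most $j$ vertices and $Y_v$ elsewhere. One of these terms has modulus at least $\mathrm e^{-O(\ell^2)}$. In it, every edge $e=uv$ disjoint from $U$ contributes a factor $\langle p_{u,e},p_{v,e}\rangle$, and what remains has modulus at most 1. Consequently
$$\sum_{e=uv,\ u,v\notin U}\big(1-\langle p_{u,e},p_{v,e}\rangle^2\big)=O(\ell^2).$$
Let $p_e=p_{v,e}$, choosing an endpoint $v\notin U$ when there is one. A vertex of $U$ adds at most 1 to the defect. Any other vertex adds at most $2\|Z_v\|^2+2\sum_{e\ni v}(1-\langle p_{v,e},p_e\rangle^2)$. Summing proves the lemma. ∎

### 3.2 Hashing the Join Domains

Let $M$ be the least power of two with $M\ge c\,(n/\epsilon^2+\ell^4/\zeta^2)$. For each edge, draw an independent count sketch of width $M$ and apply it to that leg at both endpoints, as in [14]. Call the resulting network $X$. We never store $X$. Each update to $T$ is translated into one update to $X$ and passed on to the later sketches.

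Bounding every $\|Q_S(T)\|$ by $N(T)$ would require $M\approx nK/\epsilon^2$. Lemma 3.1 allows the sum of $n$ and $K$ in place of their product.

**LEMMA 3.2.** *Under (1), with probability at least $0.98$, both $|Q(X)-Q(T)|\le\epsilon|Q(T)|/2$ and $N(X)\le17N(T)$.*

*Proof.* Scale each $T_v$ to unit norm and write $Q=Q(T)$. We have $Q(X)=\sum_S\langle\bigotimes_{e\in S}\Theta_e,Q_S(T)\rangle$. The terms are uncorrelated. By Lemma 2.1(a), each $\Theta_e$ has covariance at most $(2/M)I$. Hence
$$\mathbf E(Q(X)-Q)^2\le\sum_{S\ne\emptyset}(2/M)^{|S|}\|Q_S(T)\|^2. \tag{4}$$

Pass to the coordinates of a frame in which $T$ has defect at most $B$. Obtain $\bar T_v$ from $T_v$ by deleting the entries with more than $k$ non-idle legs. Suppose $|S|\le\ell$. An assignment to $E\setminus S$ gives the same slices in $T$ and $\bar T$ unless some vertex has more than $k-\ell$ non-idle edges. In that case it touches more than $k-\ell$ vertices. By (2),
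$$\|Q_S(T)-Q_S(\bar T)\|\le2^{\ell-k}\mathrm e^{3B/2}\le \mathrm e^{-\ell}\le|Q|.$$
This includes the case $S=\emptyset$.

For an edge $e$, let $\theta_e$ be the sum, over its two endpoints $v$, of the norm of the part of $\bar T_v$ where $e$ is not idle. Then $\sum_e\theta_e^2\le2kB$. Delete from $\bar T$ all entries in which an edge of $S$ is not idle. By multilinearity, this changes each of $Q_S(\bar T)$ and $Q(\bar T)$ by at most $\sum_{e\in S}\theta_e$. Afterwards the norm of the first equals the modulus of the second. Therefore
$$\|Q_S(T)\|^2\le\Big(3|Q|+2\sum_{e\in S}\theta_e\Big)^2\le18Q^2+8|S|\sum_{e\in S}\theta_e^2 .$$

Put $\mu=2n/M\le \mathrm e^{-2}$. Then $\sum_{S\ne\emptyset}(2/M)^{|S|}\le2\mu$ and $\sum_{S\ni e}|S|(2/M)^{|S|}\le12/M$. The sets with $|S|>\ell$ contribute at most $\mu^\ell\le\mu Q^2$ to (4). So (4) is $O((nQ^2+\ell^4)/M)=O(\epsilon^2Q^2/c)$, and Chebyshev's inequality gives the first claim with probability $0.99$.

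Finally, Lemmas 2.2 and 2.1(a, c) give $\mathbf EN(X)^2\le(1+2/M)^n\le \mathrm e$. The second claim follows from Markov's inequality. ∎

### 3.3 Recovering the Frame and the First-Order Terms

Condition on the event of Lemma 3.2. Then $|Q(X)|\ge N(X)/(34\sqrt K)\ge \mathrm e^{-\ell}N(X)>0$. It remains to estimate $Q(X)$ within $O(\zeta)N(X)$. All later steps commute with rescaling the tensors, so in their analysis we assume $\|X_v\|=1$.

**LEMMA 3.3.** *From $O(nM\ell)$ counters we can find, with probability at least $0.99$, a frame and numbers $\beta_v$ such that the residuals $D_v=X_v-\beta_vP_v$ satisfy $\sum_v\|D_v\|^2\le B$.*

*Proof.* A $(1/10,5\ell)$-sketch gives an estimate $\tilde N_v\in[1,2]$ of $\|X_v\|$. The candidates at $v$ are the tensors $\beta P$, where $P$ is a product of net vectors and $\beta=j\tilde N_v/n$ for an integer $|j|\le n$. There are $\mathrm e^{O(d_vM\ell)}$ candidates. By a union bound, an independent $(1/10,O(d_vM\ell))$-sketch estimates the distance from $X_v$ to every one of them, up to a factor in $[1,2]$.

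Choose a frame of net vectors, and coefficients $\beta_v$, that minimize the sum over $v$ of the squared estimated distance divided by $\tilde N_v^2$. The true value of this choice is at most 16 times the best true value. Rounding the frame of Lemma 3.1 and its optimal coefficients increases each distance by at most $3/n$. Thus the best true value is $O(\ell^2)$. ∎

Fix this frame. In its coordinates, call an entry *low* if it has at most one non-idle leg. Let $\Lambda_v$ be the orthogonal projection onto the low entries, which has rank at most $d_vM$. Put $H_v=X_v-\Lambda_vX_v$.

For each $v$ we keep an independent count sketch $C'_vX_v$ of the whole tensor, of width $w_v\in[cBd_vM,\,2cBd_vM]$. From it the decoder computes
$$\hat L_v=\beta_vP_v+\Lambda_vC_v'^{\mathsf T}C'_vD_v .$$
Define $\hat X_v=\hat L_v+H_v$. The decoder knows the low entries of $\hat X$ exactly. Let $\alpha_v$ be the all-idle entry of $\hat X_v$, and let $s_v=\|\hat X_v^\circ\|^2$.

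**LEMMA 3.4.** *With probability at least $0.98$,*
$$|Q(\hat X)-Q(X)|\le\zeta,\qquad\sum_v\big|\|\hat X_v\|^2-1\big|\le\tfrac12,\qquad\sum_vs_v\le3B. \tag{5}$$

*Proof.* The errors $Z_v=\hat X_v-X_v$ are independent and have mean zero. By Lemma 2.1(a), $\mathbf E\langle Z_v,y\rangle^2\le2\|D_v\|^2\|y\|^2/w_v$ for every $y$. Summing over a basis of the low entries gives $\sum_v\mathbf E\|Z_v\|^2\le2/c$. Since $M\ge r$, we also have $\sum_v\mathbf E|\langle Z_v,X_v\rangle|\le\sqrt{2/c}$. Markov's inequality and $s_v\le2\|D_v\|^2+2\|Z_v\|^2$ now give the last two claims.

For the first claim, replace $X_v$ by $\hat X_v$ one vertex at a time. The changes in $Q$ are uncorrelated. Each is the inner product of $Z_v$ with an independent tensor, whose norm is at most the product of the other norms. The mean square of their sum is therefore at most $\mathrm e^{2/c}\sum_v2\|D_v\|^2/w_v=O(\zeta^2/c)$. ∎

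## 4. ESTIMATING THE REMAINDER: DEGREE-SIZED SKETCHES

We now condition on (5) as well, and estimate $Q(\hat X)$ within $O(\zeta)$ using $n\zeta^{-2}\ell^{O(1)}$ counters. We first replace $\hat X$ by a random network with short legs, whose low entries are still known. We then fit its unknown entries, and finally combine fits of different accuracies.

### 4.1 An Unbiased Network with Short Legs

For $e=uv$, let $m_e$ be the least power of two with $m_e\ge cB\max(d_u,d_v)$. Draw independent count sketches $C_e:\mathbb R^M\to\mathbb R^{m_e}$. They are drawn before the stream and do not depend on the frame.

Fix an edge and drop its subscript. The decoder knows $y=Cp$. It also knows the diagonal matrix $\Omega$ with $\Omega_{ii}=\sum_{h(a)=i}p_a^2$. Define
$$F=\Big(\frac m{m-1}\big(\|y\|^2I-yy^{\mathsf T}\big)\Big)^{1/2},\qquad \Gamma=\frac{\|y\|^2I-yy^{\mathsf T}-2(I-\Omega)}{m-1}.$$

**LEMMA 4.1.** *We have $FCp=0$, and*
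$$\mathbf E\,C^{\mathsf T}y=p,\qquad\mathbf E\,C^{\mathsf T}F^2C=I-pp^{\mathsf T},\qquad\mathbf E\,C^{\mathsf T}(yy^{\mathsf T}+\Gamma)C=pp^{\mathsf T}.$$

*Proof.* The first two claims are immediate. Put $\Omega_0=\mathrm{diag}(p_a^2)$. Lemma 2.1(a) gives
$$\mathbf E\,C^{\mathsf T}yy^{\mathsf T}C=pp^{\mathsf T}+\tfrac1m(I+pp^{\mathsf T}-2\Omega_0),\qquad\mathbf E\,\|y\|^2C^{\mathsf T}C=I+\tfrac2m(pp^{\mathsf T}-\Omega_0).$$
Subtracting the first from the second leaves $(1-1/m)(I-pp^{\mathsf T})$. Pairwise independence also gives $\mathbf E\,C^{\mathsf T}(I-\Omega)C=(1-1/m)(I-\Omega_0)$. Substituting these into the definitions proves the remaining claims. ∎

In the new network, the edge has one *idle* value, $m$ *correcting* values and $m$ *active* values. Put $J_u=I/\sqrt m$ at one endpoint and $J_v=\sqrt m\,\Gamma$ at the other, so that $J_u^{\mathsf T}J_v=\Gamma$. For either endpoint $w$, define maps into these three blocks by
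$$\Psi_ez=(p^{\mathsf T}z,\ 0,\ FCz)\quad(z\in\mathbb R^M),\qquad A_{w,e}z=(y^{\mathsf T}z,\ J_wz,\ Fz)\quad(z\in\mathbb R^m).$$
Let $\Pi_v$ keep the entries with at least two active legs, and define
$$Y_v=\Big(\bigotimes_{e\ni v}\Psi_e\Big)\hat L_v+U_v,\qquad U_v=\Pi_v\Big(\bigotimes_{e\ni v}A_{v,e}C_e\Big)D_v .$$
The first summand of $Y_v$ is known to the decoder. Since $FCp=0$, it is supported on low entries, and $D_v$ may be replaced by $H_v$ in the definition of $U_v$.

**LEMMA 4.2.** $\mathbf E\,Q(Y)=Q(\hat X)$.

*Proof.* Group the terms of $Q(Y)$ by the set $S$ of active edges. A vertex with at most one edge in $S$ contributes through $\hat L_v$ alone. Every other vertex contributes through $D_v$ alone. The group is thus the contraction of these tensors with an independent matrix inserted on each edge.

On an edge of $S$ the matrix is $C^{\mathsf T}F^2C$. On any other edge it is $pp^{\mathsf T}$, $p\,y^{\mathsf T}C$ or $C^{\mathsf T}(yy^{\mathsf T}+\Gamma)C$, according as two, one or none of the endpoints use $\hat L$. By Lemma 4.1 the expectations are $I-pp^{\mathsf T}$ on $S$ and $pp^{\mathsf T}$ off $S$. Under these projections, the tensor used at each vertex agrees with $\hat X_v$. Summing over $S$ restores the identity on every edge. ∎

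We next bound the size of $Y$. The operator norm of $\Gamma$ is at most $(2+\|y\|^2)/(m-1)$. Hence
$$A_{w,e}^{\mathsf T}A_{w,e}\preceq a_eI,\qquad\text{where }a_e=\|y\|^2+6(2+\|y\|^2)^2/m .$$
Put $\tilde C_e=\sqrt{a_e}\,C_e$ and $\tilde C_v=\bigotimes_{e\ni v}\tilde C_e$. Write $\hat L_v=\alpha_vP_v+\sum_{e\ni v}z_{v,e}\otimes\bigotimes_{e'\ne e}p_{e'}$ with $z_{v,e}\perp p_e$. For the analysis, define
$$S_v=\sum_{e\ni v}\|\tilde C_ez_{v,e}\|^2+\|\tilde C_vH_v\|^2,\qquad\rho_v=\|\tilde C_vD_v\|,$$
$$\sigma_v^2=S_v+\rho_v^2,\qquad b_v^2=\alpha_v^2+S_v+s_v/B,\qquad\Sigma=\sum_v\sigma_v^2/b_v^2 .$$
Then $\|Y_v^\circ\|^2\le S_v\le\sigma_v^2$ and $\|Y_v\|\le b_v$.

**LEMMA 4.3.** *We have $\|\prod_vb_v\|_{L_4}=O(1)$, $\|\Sigma\|_{L_4}\le16B^2$, and $\mathbf E\prod_v(b_v^2+3\sigma_v^2)\le \mathrm e^{7+24B}$.*

*Proof.* For a unit vector $z$, the quantity $\|\tilde Cz\|^8$ is a polynomial of degree 12 in $p^{\mathsf T}\Theta p$ and $z^{\mathsf T}\Theta z$. Its coefficients are bounded and its constant term is $1+O(1/m)$. The linear terms have mean zero. The other terms have mean $O(1/m)$, by Lemma 2.1(b) and Hölder's inequality. Since $m_e\ge cBd_v$, Lemma 2.1(c) gives
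$$\|S_v\|_{L_4}\le(1+1/B)s_v,\qquad\|\rho_v^2\|_{L_4}\le2\|D_v\|^2 .$$
By (5), it follows that $\sum_v(\|b_v^2\|_{L_4}-1)\le7$ and $\sum_v\|\sigma_v^2\|_{L_4}\le8B$. Also $b_v^2\ge\|\hat X_v\|^2/B\ge1/(2B)$, which gives the bound on $\Sigma$.

Both $b_v$ and $\sigma_v$ depend only on the $C_e$ with $e\ni v$. So Lemma 2.2 gives $\mathbf E\prod_v b_v^4\le\prod_v\|b_v^2\|_{L_4}^2\le \mathrm e^{14}$. It bounds the last expectation by $\prod_v\|b_v^2+3\sigma_v^2\|_{L_2}\le \mathrm e^{7+24B}$. ∎

### 4.2 Decoding One Relation at a Time

Let $\gamma\le1/10$. For each $v$ we keep an independent $(\gamma,t_v)$-sketch of $(\bigotimes_{e\ni v}C_e)X_v$, with $t_v=O(d_v\ell^5)$. By linearity, the decoder also has a sketch of $(\bigotimes_e C_e)D_v$. This gives a number $\tau_v\in[\rho_v,2\rho_v]$. Moreover, for any test tensor $Z$,
$$\langle U_v,Z\rangle=\Big\langle\Big(\bigotimes_eC_e\Big)D_v,\ \Big(\bigotimes_eA_{v,e}\Big)^{\mathsf T}\Pi_vZ\Big\rangle .$$
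So the sketch estimates $\langle U_v,Z\rangle$ within $\gamma\rho_v\|Z^\circ\|$, except with probability $\mathrm e^{-t_v}$.

The decoder visits the vertices in order of nonincreasing degree. At $v$ it replaces $U_v$ by a known tensor $U'_v$, and we write $Y'_v=Y_v-U_v+U'_v$.

For a neighbor $u$ of $v$, the *idle fiber* is the fiber of $Y_u$ along $uv$ with all other legs idle. It consists of low entries, so it is known. Let $\mathcal Z_v$ consist of the nonzero tensors $\bigotimes_{u}y_u$, scaled to unit norm, in which $y_u$ is the idle fiber for all but at most $k$ neighbors $u$. The exceptions are restricted as follows.

- If $u$ precedes $v$, then $y_u$ is a fiber of $Y'_u$ along $uv$ with fewer than $k$ other legs non-idle.
- If $u$ follows $v$, then $y_u$ is any unit vector.

Let $\mathcal F_v\subseteq\mathcal Z_v$ be the subfamily in which the factors of the second kind are net vectors. An earlier neighbor offers $\mathrm e^{O(k\ell)}$ choices. A later neighbor has $d_u\le d_v$, so it offers $\mathrm e^{O(Bd_v\ell)}$ choices. Thus $\ln(1+|\mathcal F_v|)=O(d_v\ell^5)$. This is why a relation does not pay for the long legs it shares with relations of higher degree.

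The family $\mathcal F_v$ is independent of the sketch at $v$. With a suitable constant in $t_v$, all estimates at all vertices are therefore accurate, except with probability $\mathrm e^{-5\ell}$. In that case we say that decoding *succeeds*.

Let $U'_v$ be the tensor of least norm that vanishes on low entries and has $\langle U'_v,Z\rangle$ within $\gamma\tau_v\|Z^\circ\|$ of the estimate for every $Z\in\mathcal F_v$. If there is no such tensor, take zero. The decoder outputs $Q(Y')$.

**LEMMA 4.4.** *If decoding succeeds, then*
$$|Q(Y')-Q(Y)|\le O(\gamma\sqrt k)(1+\Sigma)\prod_vb_v+2r\,2^{-k}\prod_v(b_v^2+3\sigma_v^2)^{1/2}.$$

*Proof.* The tensor $U_v$ is feasible, so $\|U'_v\|\le\|U_v\|$. Hence $\|Y'_v\|\le b_v$ and $\|(Y'_v)^\circ\|\le\sigma_v$. The difference $\Delta_v=U_v-U'_v$ satisfies $|\langle\Delta_v,Z\rangle|\le3\gamma\sigma_v\|Z^\circ\|$ on $\mathcal F_v$.

Every member of $\mathcal Z_v$ differs from a member of $\mathcal F_v$ by a combination of members of $\mathcal Z_v$ with total absolute coefficient at most $n\xi=1/(3n)$. This first bounds the maximum of $|\langle\Delta_v,Z\rangle|$ over $\mathcal Z_v$ by $6\gamma\sigma_v$. Using it again gives
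$$|\langle\Delta_v,Z\rangle|\le3\gamma\sigma_v(\|Z^\circ\|+1/n)\qquad(Z\in\mathcal Z_v). \tag{6}$$

Replace the tensors in decoding order. At the step for $v$, let $Y_u^*$ be $Y'_u$ for earlier $u$ and $Y_u$ for later $u$. Let $x$ range over assignments to the edges not at $v$, and let $y_u=y_u(x)$ be the fiber of $Y_u^*$ along $uv$. Up to sign, the change in $Q$ is
$$\sum_x\Big\langle\Delta_v,\bigotimes_{u}y_u\Big\rangle\prod_{w}Y_w^*(x), \tag{7}$$
where $u$ runs over the neighbors of $v$, and $w$ over the remaining vertices other than $v$.

Consider first the assignments that touch more than $k$ vertices. Use $\|\Delta_v\|\le2b_v$ and apply (2) on $G-v$. Summed over $v$, these assignments give the second term of the lemma.

For every other $x$, the tensor $\bigotimes_u y_u$ is zero or a multiple of some $Z\in\mathcal Z_v$. Indeed, an untouched neighbor supplies its idle fiber, and a touched one has fewer than $k$ non-idle edges because $G$ is simple. Put $\phi_u=\|y_u^\circ\|/\|y_u\|$. For every $\mu>0$,
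$$\|Z^\circ\|^2=1-\prod_u(1-\phi_u^2)\le\sum_u\phi_u^2\le\mu^{-1}\prod_u(1+\mu\phi_u^2).$$
Let $\theta_{u,v}$ be the norm of the part of $Y_u^*$ in which $uv$ is not idle and at most $k$ legs are not idle. Put $\theta_v^2=\sum_u\theta_{u,v}^2/b_u^2$. Apply Lemma 2.2 on $G-v$, using at each neighbor $u$ the function $(\|y_u\|^2+\mu\|y_u^\circ\|^2)^{1/2}$, restricted to assignments with fewer than $k$ non-idle edges at $u$. Over the assignments now under consideration, we obtain
$$\sum_x\|Z^\circ\|\prod_u\|y_u\|\prod_w|Y_w^*(x)|\le\mu^{-1/2}\mathrm e^{\mu\theta_v^2/2}\prod_{v'\ne v}b_{v'} .$$
The infimum of $\mu^{-1/2}\mathrm e^{\mu\theta_v^2/2}$ over $\mu$ is $\sqrt{\mathrm e}\,\theta_v$. By (6), these assignments contribute to (7) at most
$$3\gamma\,\frac{\sigma_v}{b_v}\,\big(\sqrt{\mathrm e}\,\theta_v+1/n\big)\prod_{v'}b_{v'} .$$
Each entry of $Y_u^\circ$ or $(Y'_u)^\circ$ is counted in at most $k$ of the numbers $\theta_{u,v}$. Hence $\sum_v\theta_v^2\le2k\Sigma$. Cauchy–Schwarz over $v$ gives the first term of the lemma. ∎

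### 4.3 Combining Accuracy Levels

Let $J=\lceil\log_2(1/\zeta)\rceil$. For $1\le j\le J$, let $\hat Q_j$ be the decoder's output with $\gamma=2^{-j}\ell^{-5}$. It uses $O(n\ell^{15}4^j)$ counters. Put $\hat Q_0=0$. For the analysis, redefine $\hat Q_j$ to be $Q(Y)$ when decoding fails. Since $\sqrt k\,B^2=O(\ell^5)$ and $2r2^{-k}\mathrm e^{4+12B}\le\zeta$, Lemmas 4.3 and 4.4 give
$$\|\hat Q_j-Q(Y)\|_{L_2}=O(2^{-j})\qquad(0\le j\le J). \tag{8}$$

Averaging $\zeta^{-2}$ copies of $\hat Q_J$ would take space proportional to $\zeta^{-4}$, so we use the multilevel estimator of [9] instead. At level $j$, average $\lceil J4^{-j}\zeta^{-2}\rceil$ independent copies of $\hat Q_j-\hat Q_{j-1}$. The two terms of a copy share the same $Y$. Our estimate is the sum of these $J$ independent averages.

**THEOREM 4.1.** *Consider any query with $n$ equi-joins, cyclic or not. Let $K\ge1$ and $0<\epsilon,\delta\le1/2$, so that $\ell=\Theta(\log(nK/\epsilon))$. There is a linear sketch of*
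$$O\big((n^2\ell^2+nK\ell^{17})\,\epsilon^{-2}\log(1/\delta)\big)$$
*words, seeds included, with the following property. For every fixed stream whose final frequencies satisfy (1), an exhaustive-search decoder recovers $Q(T)$ from the sketch with relative error at most $\epsilon$, with probability at least $1-\delta$.*

*Proof.* By Lemma 4.2 and (8), the multilevel estimate has mean $\mathbf E\hat Q_J=Q(\hat X)+O(\zeta)$. Each level contributes variance $O(\zeta^2/J)$. There are at most $\mathrm e^{3\ell}$ decodings, so all of them succeed except with probability $\mathrm e^{-2\ell}$. Hence the actual estimate is within $O(\zeta)$ of $Q(\hat X)$ with probability at least $0.98$.

Combine this with Lemmas 3.2–3.4 and undo the scaling. With probability at least $0.9$, the error is at most $\epsilon|Q(T)|/2+O(\zeta)N(T)$. By (1), this is at most $\epsilon|Q(T)|$ when $c_0$ is small enough. The median of $O(\log(1/\delta))$ independent repetitions has the stated confidence.

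In one repetition, Section 3 uses $O(nMB)=O(n^2\ell^2/\epsilon^2+n\ell^6/\zeta^2)$ counters. Section 4 uses $O(n\ell^{15}J^2/\zeta^2)$. All counters are obtained by composing count sketches drawn before the stream. Each counter is therefore a signed sum of updates and fits in a word, and an update takes time polynomial in the sketch size. An edge sketch needs $O(1)$ words of seed. A $(\gamma,t)$-sketch at $v$ needs $O(d_v)$ words and $O(t)$ bits. So the seeds fit within the same bound. ∎

## 5. A MATCHING LOWER BOUND

Both terms of the lower bound come from one communication problem. It is an indexed version of the gap-Hamming problems used in [15, 17], and we include a direct proof.

**LEMMA 5.1.** *For $0<\beta\le1/17$ and $0<\delta\le10^{-3}$ there is $s=\Theta(\beta^{-2}\log(1/\delta))$ with the following property. Let Alice hold $x_1,\dots,x_h\in\{\pm1\}^s$, and let Bob hold an index $i$ and $y\in\{\pm1\}^s$. Any one-way public-coin protocol that estimates $\langle x_i,y\rangle$ within $\beta s$, with probability at least $1-\delta$, sends $\Omega(hs)$ bits.*

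*Proof.* Put $b=\lfloor\log_{11}(1/(30\delta))\rfloor$, $u=\lfloor(17\beta)^{-2}\rfloor$ and $s=8bu$. Fix the coins so that the error on uniform inputs is at most $\delta$. At least half of all $x$ are *good*, meaning that their error over $(i,y)$ is at most $2\delta$.

Suppose that good inputs $x,x'$ have the same message and differ in at least $hs/4$ positions. Then at least $1/7$ of the blocks differ in at least $bu$ positions. In such a block, split the differing positions into $b$ groups of size at least $u$. By the Paley–Zygmund inequality and symmetry, each group contributes at least $\sqrt u$ to $\langle x_i-x'_i,y\rangle$ with probability at least $3/32>1/11$.

The difference is therefore at least $b\sqrt u>2\beta s$ for at least a fraction $11^{-b}/7>4\delta$ of the pairs $(i,y)$. This contradicts goodness. So the good inputs with a given message lie in a Hamming ball of radius $hs/4$, which has at most $2^{0.82hs}$ points. There are thus at least $2^{0.18hs-1}$ messages. ∎

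**THEOREM 5.1.** *Let the join graph have a matching of size $\nu$, and let $K\ge1$ and $0<\epsilon,\delta\le10^{-3}$. Allow domains and streams of size polynomial in $n$, $K$, $1/\epsilon$ and $\log(1/\delta)$. Any one-pass algorithm that has relative error at most $\epsilon$ with probability at least $1-\delta$, on all insertion-only streams satisfying (1), holds*
$$\Omega\big(\nu(\nu+K)\,\epsilon^{-2}\log(1/\delta)\big)$$
*bits between updates. This holds even if its random bits and its decoding are free.*

*Proof.* Give every attribute outside the matching one fixed value, and give every unmatched relation a single tuple. Then $Q$ and $N$ factor over the matching. Alice runs the algorithm on her insertions and sends its state to Bob.

*The term $\nu^2$.* Use Lemma 5.1 with $h=1$ and $\beta=8\epsilon/\nu$. Into every matched relation, Alice inserts the values $(a,x_1(a))$ and Bob inserts the values $(a,y(a))$, for $a\le s$. Then
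$$Q=N=(3s+\langle x_1,y\rangle)^\nu,$$
so (1) holds. The $\nu$-th root of the estimate determines $\langle x_1,y\rangle$ within $8\epsilon s/\nu$.

*The term $\nu K$.* If $K<14$, the previous bound suffices. Otherwise put $K'=\lfloor K/14\rfloor$, and use the lemma with $h=\nu K'$ and $\beta=4\epsilon$. Assign $K'$ of Alice's strings to each matched edge. For each such string $x_j$, she inserts the values $(j,a,x_j(a))$ at the first endpoint of the edge.

At the second endpoint of the edge that holds $x_i$, Bob inserts each value $(i,a,y(a))$ twice and each value $(i,a,-y(a))$ once. This edge has join size $(3s+\langle x_i,y\rangle)/2\in[s,2s]$, and its self-join sizes are $K's$ and $5s$.

On every other matched edge, Bob inserts a new value $H=\lceil\sqrt{\nu K's}\,\rceil$ times at the first endpoint and once at the second. Each such edge multiplies $Q$ by the known number $H$. Moreover,
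$$N^2/Q^2\le5K'(1+K's/H^2)^{\nu-1}\le5\mathrm eK'\le K .$$
So (1) holds, and Bob learns $\langle x_i,y\rangle$ within $4\epsilon s$. ∎

A graph of maximum degree $d$ has a matching of size at least $n/(2d-1)$. Theorems 4.1 and 5.1 therefore match, up to logarithmic factors, for every bounded-degree join graph, including chains, cycles and grids.

## 6. CONCLUSIONS

Under promise (1), the worst-case sketch size for estimating an $n$-join aggregate with relative error $\epsilon$ is $n(n+K)\epsilon^{-2}\log(1/\delta)$, up to logarithmic factors. The upper bound needs no acyclicity assumption. It replaces the factor $4^nK$ per join in the theorem of Dobra et al. by $n+K$ times a polylogarithm.

Two questions remain open. One is whether this size can be achieved with a polynomial-time decoder. The other is the exact complexity of individual join graphs whose matchings are much smaller than $n$, for which our two bounds differ.
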